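# Strategic Communication in Demand Response Without a Fixed Active Set: A Welfare Loss Independent of Population Size

Claude

*Autonomous unpublished manuscript*

**Abstract**—An aggregator that dispatches flexible loads from nonbinding reports faces a multi-sender cheap-talk game. Munif et al. showed that this game decouples when the set of dispatched consumers does not depend on the reports. This paper analyzes the game without that hypothesis. For quadratic costs, we show that the hypothesis is necessary for exact decoupling at all tariffs, apart from boundary and single-consumer cases. We then show that the dispatch always decouples approximately, with a total error that does not grow with the number $N$ of consumers. The main theorem assumes independent valuations, quadratic utilities, a smooth increasing convex marginal cost, and log-densities of bounded variation. In every participation regime, it gives a uniform tariff and an exact equilibrium whose total welfare loss is at most a constant times the informational stake of one consumer. The constant depends only on the variation bound, and $\lceil\sqrt N\rceil$ messages per consumer suffice. Both the loss and the menu size are of optimal order in the worst case.

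## Nomenclature

*Sets and Indices*

- $\mathcal V$, $N$: set and number of consumers.
- $\Omega_n$, $\boldsymbol\Omega$: type support $[\underline\omega_n,\overline\omega_n]$; product of the supports.

*Parameters*

- $\alpha_n$, $w_n$: satiation parameter; its reciprocal.
- $L_n$, $B_n$, $B$: support length; stake $L_n^2/\alpha_n$; largest stake.
- $\nu$, $\kappa_n$: variation bound for the log-densities; menu size.

*Variables and Functions*

- $p$, $\lambda$: tariff; marginal cost at the optimal dispatch.
- $\widehat\omega_n$: posterior mean of the type $\omega_n$.
- $W$, $D$, $\mathcal L$: optimal welfare; dual function; welfare loss.

*Abbreviations*

- DR, PBE: demand response; perfect Bayesian equilibrium.
- FC, NC, RW: full communication; no communication; recovered welfare.

## I. Introduction

Efficient demand response (DR) depends on valuations that only consumers know. A simple way to collect them is to post a tariff, let each household pick an urgency level from a menu, and dispatch on the basis of the answers. The answers are free and unverifiable, and the aggregator does not commit to how it will use them. The resulting game is cheap talk [1], and the design question is how much welfare its equilibria can deliver.

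Munif et al. [2] formulated this game for heterogeneous consumers. Their main theorem [2, Thm. 1] assumes a *fixed active set*, meaning that the same consumers are dispatched whatever is reported. The game then splits into single-sender games, from which they derive informative equilibria, a bias-minimizing tariff, and a welfare formula. The hypothesis fails as soon as one consumer is worth serving at some valuations and not at others. For that case, [2] evaluates a prescribed profile numerically and notes that this is not an equilibrium result. Even with a fixed active set, the high welfare recovery reported in [2] is numerical. The general guarantee proved there is that communication does no harm.

Related work treats parts of the problem. For one sender, Spector [3] and Dilmé [4] study small conflicts of interest, and Gordon [5] and Alonso et al. [6] study state-dependent bias. Two senders with separate private information are considered in [7], [8]. Best et al. [9] consider many senders with a mediator and a binary decision. For mechanisms with commitment, efficiency rates are known for large markets [10] and for bounded message spaces [11]. In the present game, each sender's bias depends on the strategies of all the others, through a dispatch rule with kinks. To our knowledge, no efficiency rate was known for it.

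Let $B=\max_n L_n^2/\alpha_n$, where $L_n$ is the length of Consumer $n$'s valuation range and $\alpha_n$ is its satiation parameter. The contributions are as follows.

1) *Decoupling in All Participation Regimes.* For quadratic costs, we characterize the populations for which the game decouples exactly at all tariffs (Theorem 1). For every population and signaling profile, the dispatch is within total weighted mean-squared error $B$ of a decoupled rule (Proposition 1).

2) *Exact Equilibria With Bounded Total Loss.* Suppose the marginal cost is smooth, increasing, and convex, and the log-densities have variation at most $\nu$. For any menu size $\kappa$, there are a uniform tariff and a PBE whose total welfare loss is at most
$$K(\nu)\,B\,(1+N/\kappa^2)$$
(Theorem 2). Nothing is assumed about participation, and $K(\nu)$ depends only on $\nu$.

3) *Tightness.* For every $N$, there is a population with uniform priors in which every tariff and every PBE lose at least a constant times $B(1+N/\kappa^2)$ (Proposition 3). A tariff without communication can lose order $NB$.

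Section II gives the model, and Section III treats decoupling. Section IV constructs the equilibrium and bounds its loss. Section V shows tightness, and Section VI concludes.

**Notation.** Vectors are bold, $t_+=\max\{t,0\}$, and the subscript $-n$ omits Consumer $n$. We write $f\lesssim g$ if $f\le Kg$ with $K$ depending only on $\nu$.

## II. Strategic Communication Model

### A. System Model

We use the model of [2] with a more general cost. Consumer $n\in\mathcal V=\{1,\dots,N\}$ has a private type $\omega_n$. Types are independent, and $\omega_n$ has a continuous, strictly positive density $\psi_n$ on $\Omega_n=[\underline\omega_n,\overline\omega_n]$. For a dispatch $\boldsymbol x\in\mathbb R^N_{\ge0}$ with total load $X=\sum_nx_n$, Consumer $n$ and the Aggregator receive
$$u_{\mathrm S,n}=(\omega_n-p)x_n-\frac{\alpha_n}2x_n^2,\qquad u_{\mathrm R}=\sum_n\Big(\omega_nx_n-\frac{\alpha_n}2x_n^2\Big)-C(X),$$
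where $\alpha_n>0$. Put
$$w_n=1/\alpha_n,\qquad L_n=\overline\omega_n-\underline\omega_n,\qquad B_n=w_nL_n^2,\qquad B=\max_nB_n .$$
We call $B_n$ the *stake* of Consumer $n$. For an always-served consumer with a uniform prior, facing a constant marginal cost, learning the type is worth $B_n/24$.

### B. Modeling Assumptions and Scope

**(A1) Cost.** The function $C$ is twice continuously differentiable on $[0,\infty)$, $C(0)=0$, and $C''$ is positive and nondecreasing. We write $b=C'(0)$. The *quadratic cost* $C(X)=aX^2+bX$, $a>0$, of [2] is a special case.

**(A2) Priors.** Each $\log\psi_n$ has total variation at most $\nu$ on $\Omega_n$.

Uniform priors have $\nu=0$. A positive log-concave density, as used for equilibrium computation in [2], satisfies (A2) with $\nu=2\log(\max\psi_n/\min\psi_n)$. We assume (A1) throughout and (A2) from Section IV on. As in [2], there is one time slot and no network constraint.

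### C. Game Timeline and Equilibrium Concept

The tariff $p$ is announced first. Each consumer then observes its type and sends a message $m_n=\sigma_n(\omega_n)$. Finally, the Aggregator chooses $\boldsymbol x$. In a PBE, every type's message is optimal, the dispatch maximizes posterior expected welfare, and beliefs follow Bayes' rule where it applies.

Since $u_{\mathrm R}$ is affine in the types, the dispatch depends only on the posterior means $\widehat\omega_n=\mathbb E[\omega_n\mid m_n]$, which are independent. Let $W(\boldsymbol v)=\max_{\boldsymbol x\ge0}u_{\mathrm R}(\boldsymbol v,\boldsymbol x)$. The welfare loss and the recovered welfare of a signaling profile are
$$\mathcal L=\mathbb EW(\boldsymbol\omega)-\mathbb EW(\widehat{\boldsymbol\omega}),\qquad \mathrm{RW}=1-\frac{\mathcal L}{\mathbb EW(\boldsymbol\omega)-W(\mathbb E\boldsymbol\omega)} .$$
The denominator is the FC–NC gap, and RW is defined when it is positive.

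## III. Dispatch Participation and Strategic Decoupling

### A. Aggregator's Dispatch Rule and Price Impact

Let $S=(C')^{-1}$ on $[b,\infty)$, extended to the left by its tangent at $b$. By (A1), $S$ is continuously differentiable and concave, with $S'>0$. Define the excess demand and the dual function by
$$Z(r;\boldsymbol v)=\sum_nw_n(v_n-r)_+-S(r),\qquad D(r;\boldsymbol v)=\int_b^rS+\sum_n\frac{w_n}2(v_n-r)_+^2 .$$
Then $\partial_rD=-Z$, and $Z$ is convex and strictly decreasing in $r$. It has a unique root $\lambda(\boldsymbol v)\ge b$. The Karush–Kuhn–Tucker conditions give
$$x_n(\boldsymbol v)=w_n(v_n-\lambda(\boldsymbol v))_+,\qquad \lambda(\boldsymbol v)=C'(X),\qquad W(\boldsymbol v)=\min_rD(r;\boldsymbol v).\tag{1}$$
Consumer $n$ is *active* at $\boldsymbol v$ if $x_n(\boldsymbol v)>0$.

For $\boldsymbol v\in\boldsymbol\Omega$, let $y_n=(v_n-\lambda(\boldsymbol v))_+$. Define the upward and downward *price impacts*
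$$\delta_n^+=\lambda(\overline\omega_n,\boldsymbol v_{-n})-\lambda(\boldsymbol v),\qquad \delta_n^-=\lambda(\boldsymbol v)-\lambda(\underline\omega_n,\boldsymbol v_{-n}).$$
One consumer may have a large price impact, but the weighted total is bounded.

**Lemma 1 (Total Price Impact).** *The function $\lambda$ is nondecreasing and 1-Lipschitz in each coordinate, so $x_n$ is nondecreasing in $v_n$. At every $\boldsymbol v\in\boldsymbol\Omega$,*
$$\sum_nw_nL_n\delta_n^-\le B,\qquad \sum_nw_n\min\{y_n,L_n\}\,\delta_n^+\le B.\tag{2}$$

*Proof:* See Appendix A.

### B. Exact Strategic Decoupling

The interim payoff of type $\omega$ from inducing the posterior mean $s$ is
$$\mathcal U_n(\omega,s)=\mathbb E\big[u_{\mathrm S,n}\big(\omega,x_n(s,\widehat{\boldsymbol\omega}_{-n})\big)\big].$$

**Definition 1 (Exact Decoupling).** The game *decouples exactly* if, for every consumer $n$, tariff $p\in\mathbb R$, and type $\omega$, the ranking of $s\in\Omega_n$ by $\mathcal U_n(\omega,s)$ is the same for all signaling strategies of the other consumers.

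For quadratic costs, [2, Thm. 1] proves this property when the active set is constant on $\boldsymbol\Omega$. That condition is essentially necessary.

**Theorem 1 (Characterization of Exact Decoupling).** *Let the cost be quadratic. The game decouples exactly if and only if at least one of the following holds:*

*(a) the active set is constant on the interior of $\boldsymbol\Omega$;*

*(b) at most one consumer has $\overline\omega_n>b$.*

*Proof:* See Appendix B.

### C. Approximate Decoupling in Every Regime

Let $\boldsymbol v$ be any random vector in $\boldsymbol\Omega$ with independent coordinates. Set
$$\Lambda=\lambda(\boldsymbol v),\qquad\bar\lambda=\mathbb E\Lambda,\qquad d(r)=\mathbb E[D(r;\boldsymbol v)-W(\boldsymbol v)]\ge0 .$$
The decoupled rule $w_n(v_n-\bar\lambda)_+$ depends on the other consumers only through the number $\bar\lambda$. It differs from $x_n(\boldsymbol v)$ by $w_n\varepsilon_n$, where
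$$\varepsilon_n=(v_n-\bar\lambda)_+-(v_n-\Lambda)_+ .$$
The positive part is nondecreasing and 1-Lipschitz, so $\varepsilon_n^2\le(\Lambda-\bar\lambda)\varepsilon_n$.

**Proposition 1 (Approximate Decoupling).** *For every such $\boldsymbol v$, we have $d(\bar\lambda)\le B$ and*
$$\sum_n\alpha_n\mathbb E\big(x_n(\boldsymbol v)-w_n(v_n-\bar\lambda)_+\big)^2\le\sum_nw_n\mathbb E[(\Lambda-\bar\lambda)\varepsilon_n]\le B .$$

*Proof:* The variable $\Lambda-\delta_n^-$ is independent of $v_n$, and $(v_n-\bar\lambda)_+$ ranges over an interval of length at most $L_n$. By (2),
$$\mathbb E[(\Lambda-\bar\lambda)Z(\bar\lambda;\boldsymbol v)]=\sum_nw_n\mathrm{Cov}\big(\delta_n^-,(v_n-\bar\lambda)_+\big)\le\sum_nw_nL_n\mathbb E\delta_n^-\le B .$$
Convexity gives $D(\bar\lambda;\boldsymbol v)-D(\Lambda;\boldsymbol v)\le(\Lambda-\bar\lambda)Z(\bar\lambda;\boldsymbol v)$, so $d(\bar\lambda)\le B$. Also,
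$$Z(\bar\lambda;\boldsymbol v)=\sum_nw_n\varepsilon_n+S(\Lambda)-S(\bar\lambda).$$
Multiplying by $\Lambda-\bar\lambda$ and using that $S$ is increasing gives the remaining claim. ∎

We collect these errors in the nonnegative variables
$$\Xi_n=(\Lambda-\bar\lambda)\varepsilon_n+L_n\delta_n^-+\min\{y_n,L_n\}\delta_n^+,\qquad\text{which satisfy}\qquad\sum_nw_n\mathbb E\Xi_n\le3B.\tag{3}$$

## IV. Analysis of the Coupled Communication Game

Proposition 1 also holds when every consumer babbles, so it does not by itself imply efficiency. We now select an exact equilibrium in which small coupling errors force precise reports.

### A. Equilibrium Structure and Existence

Boundaries $\underline\omega_n=\mu_{n,0}\le\dots\le\mu_{n,\kappa_n}=\overline\omega_n$ define cells $[\mu_{n,i-1},\mu_{n,i}]$. Let $s_{n,i}$ be the conditional mean of $\omega_n$ on cell $i$. A cell that is a single point is *degenerate*, and $s_{n,i}$ is then that point.

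**Proposition 2 (Equilibrium at the Expected Marginal Cost).** *For any integers $\kappa_n\ge1$, there are boundaries and a tariff $p$ such that:*

*(i) reporting one's nondegenerate cell is part of a PBE at tariff $p$, and $p=\mathbb E\lambda(\widehat{\boldsymbol\omega})$;*

*(ii) if $\omega$ lies in a nondegenerate cell $i$, then $\mathcal U_n(\omega,s_{n,i})\ge\mathcal U_n(\omega,s_{n,j})$ for every cell $j$, degenerate or not;*

*(iii) $\mu_{n,1}\ge\min\{p,\overline\omega_n\}$ for every $n$.*

*Proof:* See Appendix C.

Fixed points on weakly ordered boundaries are used for one sender in [2], [5]. Property (ii) is related to the no-incentive-to-separate condition of Chen, Kartik, and Sobel [12]. If a cell collapses, the type at that point does not gain from being revealed.

### B. Precision of Equilibrium Reports

Fix this equilibrium, and use the notation of Section III-C with $\boldsymbol v=\widehat{\boldsymbol\omega}$ and $\bar\lambda=p$. Define
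$$J_n(r)=\frac{w_n}2\mathbb E\big[(\omega_n-r)_+^2-(\widehat\omega_n-r)_+^2\big].$$
Since $W(\boldsymbol\omega)\le D(q;\boldsymbol\omega)$, we have, for every $q\ge p$,
$$\mathcal L\le d(q)+\sum_nJ_n(q),\qquad J_n(q)\le J_n(p)\le B_n/2.\tag{4}$$
The last two inequalities follow from Jensen's inequality, because $(t-p)_+^2-(t-q)_+^2$ and $t^2-(t-p)_+^2$ are convex in $t$.

Consider a consumer with $h_n:=\overline\omega_n-p>0$. The interval $I_n=\Omega_n\cap[p,\infty)$ has length $\ell_n=\min\{h_n,L_n\}$ and probability $\pi_n=\mathbb P(\omega_n>p)$. By Proposition 2(iii), it contains every cell except possibly the first. Put
$$\Lambda_n(s)=\lambda(s,\widehat{\boldsymbol\omega}_{-n}),\qquad e_n(s)=p-\min\{\Lambda_n(s),s\},$$
so that $\alpha_nx_n(s,\widehat{\boldsymbol\omega}_{-n})=s-p+e_n(s)$. We measure the error $e_n$ by
$$T_n=\max_{s\in I_n}\mathbb E[e_n(s)^2],\qquad M_n=\sum_{i\ge2}(\mu_{n,i}-\mu_{n,i-1})\,|\mathbb Ee_n(s_{n,i})|.$$
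We measure the coarseness of the reports by
$$\rho_n=\max_{i\text{ nondegenerate}}\big(\mu_{n,i}-\max\{s_{n,i},p\}\big).$$

**Lemma 2 (Report Precision).** *If $h_n>0$ and $\kappa_n\ge2$, then*
$$J_n(p)\le e^{\nu/2}w_n\pi_n\rho_n^2,\qquad\rho_n^2\le e^\nu\big(16\ell_n^2/\kappa_n^2+6T_n+4M_n\big).$$

*Proof:* See Appendix D.

### C. Engaged and Disengaged Consumers

The bound (3) concerns the messages actually sent. It says little about a consumer whose high types pool with low types and are rarely dispatched. We therefore separate two cases.

**Definition 2 (Engagement).** A consumer with $h_n>0$ is *engaged* if
$$\mathbb P(\widehat\omega_n\ge p+h_n/4)\ge e^{-\nu}\pi_n/2,$$
and *disengaged* otherwise.

**Lemma 3 (Engaged Consumers).** *If Consumer $n$ is engaged and $\kappa_n\ge2$, then $J_n(p)\lesssim B_n/\kappa_n^2+w_n\mathbb E\Xi_n$.*

*Proof:* See Appendix E.

There may be arbitrarily many disengaged consumers, so we do not add up their losses. Instead, we raise $q$ in (4) above all their valuations at once. The next lemma bounds the cost of doing so.

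**Lemma 4 (Disengaged Consumers).** *If Consumer $n$ is disengaged and $\kappa_n^2\ge512e^\nu$, then $d(\overline\omega_n)\lesssim B$.*

*Proof:* See Appendix F.

### D. Welfare and Value of Communication

**Theorem 2 (Bounded Total Loss in Every Participation Regime).** *For each $\nu\ge0$ there is a constant $K(\nu)$ with the following property. For every population and cost satisfying (A1)–(A2), and all integers $\kappa_n\ge1$, there are a uniform tariff $p$ and a PBE in which Consumer $n$ reports one of at most $\kappa_n$ intervals, $p=\mathbb E[C'(X)]$, and*
$$\mathcal L\le K(\nu)\Big(\max_n\frac{L_n^2}{\alpha_n}+\sum_n\frac{L_n^2}{\alpha_n\kappa_n^2}\Big).$$
*In particular, $\mathcal L\le2K(\nu)B$ when $\kappa_n=\lceil\sqrt N\rceil$ for all $n$.*

*Proof:* Take the equilibrium of Proposition 2. Let $q$ be the maximum of $p$ and of the values $\overline\omega_n$ of the consumers covered by Lemma 4. Proposition 1 and Lemma 4 give $d(q)\lesssim B$.

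It remains to bound the terms $J_n(q)$ in (4). If $\overline\omega_n\le q$, then $J_n(q)=0$. If $\kappa_n^2<512e^\nu$, then $J_n(q)\le B_n/2\lesssim B_n/\kappa_n^2$. Every other consumer is engaged, so Lemma 3 applies. Summing and using (3) completes the proof. ∎

**Corollary 1 (Recovered Welfare).** *Fix $b$ and finitely many consumer classes satisfying (A2), at least one of which has $\overline\omega_n>b$. Let the population contain $k\ge2$ consumers of each class, and let $C(X)=aX^2+bX$. For all $k$ and $a>0$, some uniform tariff supports a PBE with at most $\lceil\sqrt N\rceil$ messages per consumer and*
$$\mathrm{RW}\ge1-K'(a+1/N),$$
*where $K'$ depends only on $b$ and the classes.*

*Proof:* See Appendix G.

When supply grows with the population, so that $a=O(1/N)$, this gives $\mathrm{RW}=1-O(1/N)$ in every participation regime.

**Remark 1 (Relation to the Bias-Minimizing Tariff).** For a quadratic cost and a fixed active set $\mathcal A$, the function $\lambda$ is affine. The tariff of Theorem 2 is then
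$$p=\lambda(\mathbb E\boldsymbol\omega)=\frac{b+2a\sum_{j\in\mathcal A}w_j\mathbb E\omega_j}{1+2a\sum_{j\in\mathcal A}w_j},$$
which is the tariff $p^*$ of [2, Prop. 5]. Theorem 2 therefore also gives a welfare guarantee for $p^*$. Under varying participation, $p$ is defined by a fixed point.

## V. Performance Analysis

### A. Tightness of the Loss and the Menu Size

**Proposition 3 (Lower Bound).** *Take $N$ consumers with $\alpha_n=\alpha$ and types uniform on $[b+L,b+2L]$, and a quadratic cost with $a=\alpha/(2N)$. At every tariff, every PBE with at most $\kappa\le\infty$ messages per consumer satisfies*
$$1-\mathrm{RW}\ge\max\Big\{\frac1{6N+1},\frac1{\kappa^2}\Big\},\qquad\mathcal L\ge\frac B{48}\max\Big\{\frac17,\frac N{\kappa^2}\Big\}.$$

*Proof:* See Appendix H.

Both terms of Theorem 2 are therefore needed. In this population, a loss of order $B$ requires order $\sqrt N$ messages.

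### B. Comparison With Price Taking

A tariff alone cannot match Theorem 2. Let $\alpha_n=1$ and $C(X)=X^2/2$, with types uniform on $[N,N+1]$, so that $B=1$ and $\nu=0$. The efficient load is $X^{\mathrm{FC}}=\sum_n\omega_n/(N+1)\in[N-1,N]$.

Consumers who dispatch themselves at tariff $p$ draw $X^{\mathrm{PT}}=\sum_n(\omega_n-p)_+$. By strong concavity of $u_{\mathrm R}$, the loss is at least $\frac12\mathbb E(X^{\mathrm{PT}}-X^{\mathrm{FC}})^2$. If $p\le N+\frac12$, then $\mathrm{Var}(X^{\mathrm{PT}})\ge5N/192$. Otherwise $X^{\mathrm{PT}}\le N/2$. Thus, for large $N$, price taking loses at least a constant times $N$ at every tariff. The equilibrium of Theorem 2 loses at most $2K(0)$.

## VI. Conclusion

For quadratic costs, exact decoupling of the DR reporting game essentially requires a fixed active set. Near-efficient communication does not. Under (A1)–(A2), a tariff equal to the expected equilibrium marginal cost supports an exact equilibrium whose total loss is at most of the order of one consumer's stake.

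The result is an existence theorem, and babbling remains an equilibrium. The constant $K(\nu)$ produced by the proof is very large. Reducing it, removing its dependence on $\nu$, and computing the equilibrium efficiently are open problems.

## Appendix A: Proof of Lemma 1

For $t\ge0$, raising $v_n$ by $t$ does not decrease $Z$, and raising both $v_n$ and $r$ by $t$ does not increase it. Hence $\lambda$ rises by an amount in $[0,t]$.

An inactive consumer has $y_n=\delta_n^-=0$. Only the active set $\mathcal A$ therefore contributes to (2), and we may assume that it is nonempty.

*1) Downward impact.* Lower $v_n$ to $\underline\omega_n$ for some $n\in\mathcal A$. Every other active consumer $j$ gains $w_j\delta_n^-$, and no inactive consumer loses. Consumer $n$'s dispatch changes by at least $w_n(\delta_n^--L_n)$. The total load $S(\lambda)$ does not rise, so
$$\delta_n^-\sum_{j\in\mathcal A}w_j\le w_nL_n .$$
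Thus $w_nL_n\delta_n^-\le Bw_n/\sum_{j\in\mathcal A}w_j$. Summing over $\mathcal A$ gives the first bound.

*2) Upward impact.* Let $\tilde y_j=\min\{y_j,L_j\}$ and $H(t)=\sum_jw_j\min\{\tilde y_j,t\}$. Raise $v_n$ to $\overline\omega_n$ for some $n\in\mathcal A$. Each $j\ne n$ loses $w_j\min\{y_j,\delta_n^+\}$, and Consumer $n$ gains at most $w_n(L_n-\delta_n^+)$. The total load does not fall, so $H(\delta_n^+)\le w_nL_n$.

Let $t=\max_{n\in\mathcal A}\delta_n^+$, which we may assume is positive. Since $\delta_n^+\le L_n$, we have $tH(t)\le B$. We claim that
$$\tilde y_n\delta_n^+\le B\min\{\tilde y_n,t\}/H(t),\qquad n\in\mathcal A .$$
If $\tilde y_n\le t$, this follows from $\delta_n^+\le t\le B/H(t)$. If $\tilde y_n>t$, concavity of $H$ gives $\delta_n^+H(t)/t\le H(\delta_n^+)\le w_nL_n$, and the claim follows from $\tilde y_n\le L_n$. Multiplying the claim by $w_n$ and summing gives the second bound. ∎

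## Appendix B: Proof of Theorem 1

Put $w_0=1/(2a)$. Where the active set is $\mathcal S$, the function $\lambda$ equals
$$\lambda_{\mathcal S}(\boldsymbol v)=\frac{w_0b+\sum_{i\in\mathcal S}w_iv_i}{w_0+\sum_{i\in\mathcal S}w_i}.$$

*Sufficiency.* Under (a), the dispatch is affine on $\boldsymbol\Omega$ by continuity. As in [2], payoff differences between messages then involve the other consumers only through $\mathbb E\widehat\omega_i=\mathbb E\omega_i$. Under (b), at most one consumer is ever dispatched, and no other report matters.

*Necessity.* Suppose the game decouples exactly but neither (a) nor (b) holds. Let $\theta_j(\boldsymbol v_{-j})$ be the marginal cost when Consumer $j$ is absent. Consumer $j$ is active exactly when $v_j>\theta_j$.

*1) A moving threshold.* We first find $j$ and an interior $\boldsymbol v_{-j}$ with $\theta_j>b$ and $\theta_j\in\operatorname{int}\Omega_j$.

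Suppose nobody is active at some interior point. Then $\underline\omega_i<b$ for all $i$. Choose $i\ne j$ with $\overline\omega_i,\overline\omega_j>b$, put $v_i$ slightly above $b$, and put the remaining coordinates below $b$.

Otherwise, since (a) fails, some function $v_j-\theta_j$ vanishes at an interior point. Another consumer is active there, so $\theta_j>b$.

The function $\theta_j$ is continuous and piecewise affine. So there is a nonempty open set $O$ of interior points on which $\theta_j=\lambda_{\mathcal S}\in\operatorname{int}\Omega_j$, with $\mathcal S\ne\emptyset$. Shrink $O$ so that $v_i\ne\mathbb E\omega_i$ on it for all $i\ne j$.

*2) A consequence of decoupling.* For given strategies of the other consumers, set
$$Q(s)=\mathbb E[x_j(s,\widehat{\boldsymbol\omega}_{-j})],\qquad P(s)=\tfrac{\alpha_j}2\mathbb E[x_j(s,\widehat{\boldsymbol\omega}_{-j})^2].$$
Then $\mathcal U_j=(\omega-p)Q-P$. Let $Q_0,P_0$ correspond to babbling by the others, so that $P_0=\alpha_jQ_0^2/2$.

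Since $x_j$ is monotone in $s$, the equality $Q(s)=Q(s')$ implies $P(s)=P(s')$. The rankings agree for all $p$. Hence the chords of the curves $(Q,P)$ and $(Q_0,P_0)$ between any $s$ and $s'$ either both vanish or are nonzero and parallel.

Three distinct points of a parabola form a nondegenerate triangle, and triangles with parallel sides have a common ratio of corresponding sides. The ratio of corresponding chords is therefore constant. Thus $Q=cQ_0+c'$ for constants $c,c'$.

*3) A new kink.* Let each $i\ne j$ report only whether $\omega_i$ lies in a small interval with conditional mean $v_i$, where $\boldsymbol v_{-j}\in O$. If the interval has probability $\epsilon_i$, the other message has mean $v_i'=(\mathbb E\omega_i-\epsilon_iv_i)/(1-\epsilon_i)$. The parameters $(v_i,v_i')_{i\ne j}$ obtained in this way cover a nonempty open set.

Now $Q$ is a positive combination of the functions $s\mapsto x_j(s,\boldsymbol u)$, with $\boldsymbol u\in\prod_{i\ne j}\{v_i,v_i'\}$. Each of them has an upward jump of slope at $\theta_j(\boldsymbol u)$. Its other kinks occur where some consumer $i$ becomes inactive, hence at points
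$$s=u_i+\alpha_j\Big(w_0(u_i-b)+\sum_{k\in\mathcal T}w_k(u_i-u_k)\Big),\qquad\mathcal T\subseteq\mathcal V\setminus\{i,j\}.$$
Each such point is an affine function of the parameters with a coefficient greater than 1. The function $s^\circ=\lambda_{\mathcal S}(\boldsymbol v_{-j})$ is nonconstant and has all coefficients below 1.

Outside finitely many hyperplanes, $s^\circ$ therefore differs from all these points and from the finitely many kinks of $Q_0$. Then $Q$ has a kink at $s^\circ$ and $Q_0$ does not, contradicting Step 2. ∎

## Appendix C: Proof of Proposition 2

The boundary vectors of all consumers form a compact convex set. Each point of it determines the cell means, the law of $\widehat{\boldsymbol\omega}$, and $p:=\mathbb E\lambda(\widehat{\boldsymbol\omega})$, all continuously.

Fix $\eta>0$. For Consumer $n$, define the random variables
$$Y_i=\alpha_nx_n(s_{n,i},\widehat{\boldsymbol\omega}_{-n})+i\eta,\qquad i=1,\dots,\kappa_n .$$
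They are positive and strictly increasing in $i$. Give label $i$ the payoff $(\omega-p)\mathbb EY_i-\frac12\mathbb E[Y_i^2]$. For $j<k$, label $j$ is weakly better than label $k$ exactly when
$$\omega-p\le t_{jk}:=\frac{\mathbb E[Y_k^2-Y_j^2]}{2\,\mathbb E[Y_k-Y_j]} .$$
The number $t_{jk}$ is nonnegative and continuous in the boundaries. For $1\le i<\kappa_n$, some optimal label is at most $i$ exactly when
$$\omega-p\le t_i:=\max_{j\le i}\min_{k>i}t_{jk}.$$
In particular, $t_i$ is nondecreasing in $i$.

Map $\mu_{n,i}$ to the projection of $p+t_i$ onto $\Omega_n$. This defines a continuous self-map, which has a fixed point by Brouwer's theorem. At the fixed point, (iii) holds, and label $i$ is optimal among all labels for every type in the interior of cell $i$.

Let $\eta\to0$ along a sequence on which the fixed points converge. The label payoffs converge to $\alpha_n\mathcal U_n(\omega,s_{n,i})$. A type in the interior of a limit cell is eventually in the interior of the corresponding cell. This gives (ii) for interior types, and continuity extends it to the endpoints. Property (iii) and the equation for $p$ also pass to the limit.

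Assign each boundary type to a nondegenerate cell that contains it. Let the Aggregator interpret every unused message of Consumer $n$ as one fixed message in use, and dispatch according to (1). By (ii), this is a PBE. ∎

## Appendix D: Proof of Lemma 2

Drop the index $n$. For a nondegenerate cell $i$, put $l_i=s_i-\mu_{i-1}$ and $u_i=\mu_i-s_i$. Let $\nu_i$ be the variation of $\log\psi$ on the cell, so that $\sum_i\nu_i\le\nu$. The identity
$$\int_{\mu_{i-1}}^{s_i}(s_i-t)\psi(t)\,dt=\int_{s_i}^{\mu_i}(t-s_i)\psi(t)\,dt$$
implies
$$e^{-\nu_i}\le u_i^2/l_i^2\le e^{\nu_i}.\tag{5}$$

*1) The loss.* If $s_i\ge p$, cell $i$ contributes to $2J(p)/w$ at most
$$\mathbb E[(\omega-s_i)^2;\text{cell }i]\le(l_i+u_i)\,\mathbb E[(\omega-s_i)_+;\text{cell }i]\le2e^{\nu/2}u_i^2\,\mathbb P(\text{cell }i,\ \omega>p).$$
If $s_i<p$, it contributes at most $(\mu_i-p)^2\,\mathbb P(\text{cell }i,\ \omega>p)$. Summing gives the first claim.

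*2) A recursion along the cells.* Define
$$R(\omega)=\min_{1\le j\le\kappa}\mathbb E\big[(\omega-s_j-e(s_j))^2\big].$$
The expectation equals $(\omega-p)^2-2\alpha\,\mathcal U(\omega,s_j)$. By Proposition 2(ii), $j=i$ attains the minimum on a nondegenerate cell $i$. With $\bar e_i=\mathbb Ee(s_i)$,
$$R(\mu_i)=u_i^2-2u_i\bar e_i+\mathbb E[e(s_i)^2],\qquad R(\mu_{i-1})=l_i^2+2l_i\bar e_i+\mathbb E[e(s_i)^2].$$
By (5),
$$R(\mu_i)\le e^{\nu_i}\big(R(\mu_{i-1})+2(l_i+u_i)|\bar e_i|\big).\tag{6}$$
The same bound holds with $\mu_i$ and $\mu_{i-1}$ exchanged.

*3) A starting point.* Cells $2,\dots,\kappa$ lie in $I$. One of them, say cell $j$, has length at most $\ell/(\kappa-1)\le2\ell/\kappa$. It may be degenerate. In either case, the definition of $R$ gives $R(\mu_j)\le8\ell^2/\kappa^2+2T$. Applying (6) in both directions from $\mu_j$ yields
$$R(\mu_i)\le e^\nu\big(8\ell^2/\kappa^2+2T+2M\big),\qquad1\le i\le\kappa .$$

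*4) Conclusion.* Let cell $i$ be nondegenerate. If $s_i\ge p$, the triangle inequality in $L^2$ gives $\mu_i-s_i\le\sqrt{R(\mu_i)}+\sqrt T$. If $s_i<p$, then $p\in I$ and
$$0\le\alpha x(s_i,\widehat{\boldsymbol\omega}_{-n})\le\alpha x(p,\widehat{\boldsymbol\omega}_{-n})=e(p).$$
Hence $\mu_i-p\le\sqrt{R(\mu_i)}+\sqrt T$. Therefore $\rho^2\le2\max_{i\ge1}R(\mu_i)+2T$, which gives the second claim. ∎

## Appendix E: Proof of Lemma 3

Drop the index $n$ where no confusion arises. Let $t\ge p+h/4$ be a value that $\widehat\omega_n$ takes with positive probability. Condition on $\widehat\omega_n=t$, and write $\mathbb E_t$ for the conditional expectation. Then $t\in I$, $\Lambda=\Lambda_n(t)$, and
$$\varepsilon=\min\{\Lambda-p,\ t-p\}=t-p-y .$$
The variables $e(s)$ and $\delta:=\delta^++\delta^-$ depend only on $\widehat{\boldsymbol\omega}_{-n}$, so the conditioning does not change their laws.

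*1) Price impact.* We have $\delta^+\le\overline\omega-t\le\ell$. If $y\ge h/8$, then $\ell\le8\min\{y,L\}$. Otherwise $\varepsilon\ge h/8$, and $\ell\delta^+\le h^2\le64\varepsilon^2$. Since also $\ell\delta^-\le L\delta^-$, in both cases
$$\ell\delta\le64\,\Xi.\tag{7}$$

*2) The term $T$.* For $s\in I$, we have $|\Lambda_n(s)-\Lambda|\le\min\{\delta,\ell\}\le\sqrt{\ell\delta}$. Also, $0\le s-p\le4(t-p)$. Hence
$$|e(s)|\le|\min\{\Lambda-p,\ s-p\}|+\sqrt{\ell\delta}\le4|\varepsilon|+\sqrt{\ell\delta}.$$
By (7), $T\lesssim\mathbb E_t\Xi$.

*3) The term $M$.* Write
$$\mathbb Ee(s)=p-\mathbb E\Lambda_n(s)+\mathbb E(\Lambda_n(s)-s)_+ .$$
The tariff is the unconditional mean of $\Lambda_n(\widehat\omega_n)$, so $|p-\mathbb E\Lambda_n(s)|\le\mathbb E\delta$. Therefore
$$|\mathbb Ee(s)|\le2\,\mathbb E\delta+f(s),\qquad f(s):=\mathbb E_t(\Lambda-s)_+ .$$
The function $f$ is nonincreasing. By (5), each nondegenerate cell satisfies $(l_i+u_i)f(s_i)\lesssim\int_{\mu_{i-1}}^{s_i}f$. Thus $M\lesssim\ell\,\mathbb E\delta+\int_p^{p+h}f$. Moreover,
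$$\int_p^{p+h}f\le\mathbb E_t\big[(\Lambda-p)_+\min\{(\Lambda-p)_+,h\}\big]\le4\,\mathbb E_t[(\Lambda-p)\varepsilon].$$
With (7), this gives $M\lesssim\mathbb E_t\Xi$.

*4) Averaging.* Lemma 2 now gives $\rho^2\lesssim L^2/\kappa^2+\mathbb E_t\Xi$. Multiply by $\mathbb P(\widehat\omega_n=t)$ and sum over $t\ge p+h/4$. Since the consumer is engaged and $\Xi\ge0$, we obtain $\pi\rho^2\lesssim L^2/\kappa^2+\mathbb E\Xi$. The first bound of Lemma 2 completes the proof. ∎

## Appendix F: Proof of Lemma 4

We first show that a volatile marginal cost forces a flat dual function.

**Lemma 5.** *Let $\boldsymbol v$, $\Lambda$, and $d$ be as in Section III-C. Let $p\in\mathbb R$, $h>0$, $c\in(0,1]$, and $B'\ge B$. If $d(p)\le B'$ and $\mathbb E[\min\{\Lambda-p,h\}^2]\ge ch^2$, then $d(p+h)\le170B'/c^2$.*

*Proof:* The derivative $d'=-\mathbb EZ$ is concave and strictly increasing, with a root $r_0$. Its right derivative is $\bar A(r)=\mathbb EA(r)$, where
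$$A(r)=S'(r)+\sum_jw_j\mathbf 1\{v_j>r\}$$
is nonincreasing in $r$. Put $F(t)=d(r_0+t)-d(r_0)$, and define $\tau>0$ by $F(\tau)=B'$. Convexity of $F$ and concavity of $F'$ give
$$F(t)\le\tfrac12\bar A(r_0)t^2\le F(-t)\quad(t\ge0),\qquad\frac t\tau B'\le F(t)\le\frac{t^2}{\tau^2}B'\quad(t\ge\tau).\tag{8}$$
In particular, $\bar A(r_0)\ge2B'/\tau^2$. Since $F(p-r_0)\le d(p)\le B'$, we also have $|p-r_0|\le\tau$.

*Upper tail.* Let $r=r_0+t$ with $t\ge\tau$. The variable $(v_j-r)_+-(\underline\omega_j-r)_+$ lies in $[0,L_j]$ and vanishes unless $v_j>r$. By independence,
$$\mathrm{Var}\,Z(r;\boldsymbol v)\le\sum_jw_j^2L_j^2\,\mathbb P(v_j>r)\le B\bar A(r)\le BF'(t)/t .$$
The last step uses concavity of $F'$. Chebyshev's inequality and (8) give
$$\mathbb P(\Lambda>r)=\mathbb P(Z(r;\boldsymbol v)>0)\le\frac B{tF'(t)}\le\frac B{F(t)}\le\frac\tau t .$$
The bound $\tau/t$ is trivial for $0<t<\tau$. Integrating, we get $\mathbb E[\min\{(\Lambda-r_0)_+,h\}^2]\le2\tau h$.

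*Lower tail.* Let $Y=(r_0-\Lambda)_+$. To the left of $r_0$, the function $D(\cdot;\boldsymbol v)$ has curvature at least $A(r_0)$. Hence
$$\mathbb E[A(r_0)Y^2]\le2d(r_0)\le2B' .$$
The variable $Y_j=(r_0-\lambda(\underline\omega_j,\boldsymbol v_{-j}))_+$ is independent of $v_j$ and satisfies $Y\le Y_j\le Y+\delta_j^-$. Since $\delta_j^-\le L_j$,
$$\mathbb P(v_j>r_0)\,\mathbb E[Y^2]\le\mathbb E[\mathbf 1\{v_j>r_0\}Y_j^2]\le2\,\mathbb E[\mathbf 1\{v_j>r_0\}Y^2]+2L_j\mathbb E\delta_j^- .$$
Multiply by $w_j$, sum over $j$, and add $S'(r_0)\mathbb E[Y^2]$. By (2), $\bar A(r_0)\mathbb E[Y^2]\le4B'+2B$. Therefore $\mathbb E[Y^2]\le3\tau^2$.

*Conclusion.* The two tail bounds and $|p-r_0|\le\tau$ give
$$ch^2\le2\tau^2+2(3\tau^2+2\tau h).$$
If $\tau\le h$, the right side is at most $12\tau h$. So $h/\tau\le12/c$ in all cases. Finally, $p+h-r_0$ lies between $p-r_0$ and $h+\tau$. Convexity and (8) give
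$$d(p+h)\le d(r_0)+(1+h/\tau)^2B'\le170B'/c^2 .\qquad∎$$

*Proof of Lemma 4:* Drop the index $n$ where no confusion arises.

*1) Disengagement forces a large error.* We have $h<2L$, since otherwise every type is at least $p+h/2$ and the consumer is engaged. Thus $wh^2\le4B$.

We also have $\rho>h/4$. Otherwise every type $\omega\ge p+h/2$ induces a posterior mean of at least $p+h/4$. These types fill at least half of $I$. By (A2), they have probability at least $e^{-\nu}\pi/2$, and the consumer would be engaged.

Now use Lemma 2 with $\ell\le h$, $M\le h\sqrt T$, and $\kappa^2\ge512e^\nu$. It gives
$$e^{-\nu}h^2/32<6T+4h\sqrt T .$$
Hence $T\ge ch^2$ with $c=e^{-2\nu}/320^2$. Choose $s\in I$ attaining $T$, and write $\Lambda^s=\Lambda_n(s)$. Since $0\le s-p\le h$,
$$\mathbb E[\min\{\Lambda^s-p,h\}^2]\ge\mathbb E[e(s)^2]\ge ch^2.\tag{9}$$

*2) Fixing Consumer $n$'s report.* The vector $\boldsymbol v^s=(s,\widehat{\boldsymbol\omega}_{-n})$ has independent coordinates. Let $d^s$ be the function $d$ associated with it, and put
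$$\Gamma=D(p;\widehat{\boldsymbol\omega})-W(\widehat{\boldsymbol\omega}),\qquad\Gamma^s=D(p;\boldsymbol v^s)-D(\Lambda^s;\boldsymbol v^s).$$
Since $D(\Lambda^s;\widehat{\boldsymbol\omega})\ge W(\widehat{\boldsymbol\omega})$,
$$\Gamma^s\le\Gamma+w\int_p^{\Lambda^s}\big[(s-r)_+-(\widehat\omega_n-r)_+\big]dr .$$
If $\Lambda^s\ge p$, the last term is at most $wh^2/2$. If $\Lambda^s<p$, then $\widehat\omega_n-s\le h$ shows that it is at most
$$wh(p-\Lambda^s)\le wh^2+\tfrac w4(p-\Lambda^s)^2\le wh^2+\tfrac12\Gamma^s .$$
The final step holds because $D(\cdot;\boldsymbol v^s)$ has curvature at least $w$ to the left of $p$. In both cases $\Gamma^s\le2\Gamma+2wh^2$. By Proposition 1, $d^s(p)\le10B$.

*3) Conclusion.* By (9), Lemma 5 applies to $\boldsymbol v^s$ with $B'=10B$, so $d^s(p+h)\lesssim B$. Consumer $n$'s term in $D$ vanishes at $p+h=\overline\omega_n$. Therefore
$$d(\overline\omega_n)-d(p)\le d^s(p+h)-d^s(p)+\tfrac w2(s-p)^2\lesssim B .$$
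Since $d(p)\le B$, the lemma follows. ∎

## Appendix G: Proof of Corollary 1

Constants in this proof depend only on $b$ and the classes. Let $t=\min\{1,1/(ak)\}$. By Theorem 2, it suffices to show that the FC–NC gap is at least a constant times $kt=\min\{k,1/a\}$. Let $\bar v$ be the largest prior mean, and let $\bar w$ be the sum of $w_n$ over the classes.

*Case $\bar v>b$.* The NC marginal cost $\lambda^0$ satisfies $\lambda^0-b\le2ak\bar w(\bar v-\lambda^0)$. Hence
$$\bar v-\lambda^0\ge\frac{\bar v-b}{1+2ak\bar w}.$$
Each consumer in a class with mean $\bar v$ thus receives at least $ct$ under NC, for every sufficiently small constant $c>0$. Form $\lfloor k/2\rfloor$ pairs in this class. In each pair, move $ct$ units from the lower type to the higher type. The expected gain per pair is $ct\,\mathbb E|\omega-\omega'|-\alpha c^2t^2$. For small $c$, this is at least a constant times $t$.

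*Case $\bar v\le b$.* The NC welfare is zero. In a class with $\overline\omega>b$, give $ct$ units to each consumer whose type exceeds $b$. The expected welfare is at least
$$kct\big(\mathbb E(\omega-b)_+-\alpha ct/2-akct\big).$$
Since $t\le1$ and $akt\le1$, this is at least a constant times $kt$ for small $c$. ∎

## Appendix H: Proof of Proposition 3

The argument uses the envelope method of Goltsman et al. [13]; see [14] for related bounds with state-dependent bias. The residual variance in (10) is that of the most informative equilibrium in the centered model of [6]. Here we need it as a lower bound at every tariff.

Without Consumer $n$, the marginal cost is at most $b+2L(N-1)/(2N-1)<b+L$. All consumers are therefore always active. Put $\epsilon=1/(2N)$ and $\gamma=1-\epsilon$. The dispatch is affine, with $\partial x_n/\partial v_n=\gamma/\alpha$, and $W$ is quadratic. As in [2, Prop. 4], independence gives
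$$\mathcal L=\frac\gamma{2\alpha}\sum_n\mathbb E(\omega_n-\widehat\omega_n)^2 .$$
The FC–NC gap is $N\gamma B/24\ge NB/48$.

Fix a consumer, rescale its type to $[0,1]$, and put $\zeta=\mathbb E(\omega-\widehat\omega)^2$. A $\kappa$-level quantizer of the uniform law has mean-squared error at least $1/(12\kappa^2)$. It therefore suffices to prove
$$\zeta\ge\frac{\epsilon}{12(4-\gamma)}=\frac1{12(6N+1)}.\tag{10}$$

Type $\omega$ minimizes $(\omega-\gamma s-c_0)^2$ over the available posterior means $s$, where $c_0$ is a constant that depends on the tariff. Let $\beta(\omega)=\epsilon\omega-c_0$ and $\bar\beta=\mathbb E\beta$. By reflection, assume $\bar\beta\ge0$.

If $\bar\beta>1-\epsilon/2$, then $\beta>\gamma$ on $[0,1]$. Every type then strictly prefers larger $s$, so $\widehat\omega$ is constant and $\zeta=1/12$.

Now let $\bar\beta\le1-\epsilon/2$. The minimized loss $R(\omega)=(\gamma(\omega-\widehat\omega)+\beta(\omega))^2$ is Lipschitz. By the envelope theorem, $R'=2(\gamma(\omega-\widehat\omega)+\beta)$ almost everywhere. Let $t$ be the smallest point of $[0,1]$ with $\beta(t)\ge0$. Integration by parts gives
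$$\mathbb ER=R(t)+\mathbb E\big[R'(\omega)(\mathbf 1\{\omega>t\}-\omega)\big].$$
Since $\mathbb E[\omega\mid\widehat\omega]=\widehat\omega$, we have
$$\mathbb E[(\omega-\widehat\omega)\omega]=\zeta,\qquad\mathbb E[(\omega-\widehat\omega)\mathbf 1\{\omega>t\}]\ge0,\qquad\mathbb ER=\gamma(2-\gamma)\zeta+\mathbb E[\beta^2].$$
Using $R(t)\ge0$, we obtain
$$\gamma(4-\gamma)\zeta\ge2\,\mathbb E\beta_+-2\,\mathbb E[\beta\omega]-\mathbb E[\beta^2]=\mathbb E|\beta|-\bar\beta^2-\frac\epsilon6-\frac{\epsilon^2}{12}.$$
If $\bar\beta\le\epsilon/2$, then $\mathbb E|\beta|=\epsilon/4+\bar\beta^2/\epsilon$. Otherwise $\mathbb E|\beta|=\bar\beta\in[\epsilon/2,1-\epsilon/2]$. In both cases $\mathbb E|\beta|-\bar\beta^2\ge\epsilon/4$. The right side is thus at least $\gamma\epsilon/12$, which proves (10). ∎
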